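\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=3pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\tb}{\bar\tau}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Escape of a Faster Evader from the Conic Field of View\\
of a Reeds--Shepp Pursuer: One Short Proof for All Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An omnidirectional evader tries to leave, as early as possible, the forward cone of half-angle $0<\alpha<\pi/2$ seen by a Reeds--Shepp pursuer. For speed ratios $\nu>1$, Ruiz determined the value of this game in nonanticipative strategies by verifying a field of characteristics in three parameter regimes. We give one short, elementary proof for all of them. The value is written as a single formula, which involves the first sign change of a scalar function on an explicit interval. The pursuer's guarantee follows by cutting an arbitrary trajectory at its first and last visits to the front axis, and needs no information about the barrier or the regularity of the value. The same estimate shows that sampling with period $h$ costs the pursuer $O(h)$. The evader approaches the value with a sampled feedback that has no memory. We then recover the description by characteristics and the evader's optimal strategies. As in the original theorem, an arbitrarily small loss is allowed to the evader at the cusps of the barrier.
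\end{abstract}

\section{Introduction}\label{sec:intro}
A car with a forward-looking camera can keep a pedestrian in sight by reversing and turning, but it cannot do so forever if the pedestrian is faster. How long it can is a differential game in the sense of \citet{isaacs}. \citet{lewin} studied this conic surveillance game for a car that only drives forward. For the car of \citet{reeds}, which may also reverse, \citet{ruizA} treated speed ratios $\nu\le1$ and \citet{ruizB} solved the case $\nu>1$.

This paper reproves the main result of the latter work, its Theorems~1--4. They say that the game has a value at every state, that the value is the least time carried by two families of characteristics, and that the pursuer should reverse and turn toward the evader. The original proof, the only one we know, follows the candidate value along trajectories. That function has kinks and jumps across a barrier, so the proof must chart the characteristics, separate three regimes (F1, F2a and F2b), and study trajectories near the barrier and its ends. We differentiate only explicit $C^1$ functions, and the regimes play no part in finding the value.

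\paragraph{Contributions} For all $\nu>1$ and $0<\alpha<\pi/2$ we obtain the following.
\begin{enumerate}[label=(\roman*)]
\item The single formula~\eqref{eq:W} gives the value (Theorem~\ref{thm:value}). One estimate covers the pursuer's exact and sampled strategies, with an explicit sampling error. The evader's sampled strategy reads only the current sample.
\item The description by characteristics and the evader's exact guarantee follow from the formula, with the same exception at the cusps as in the original (Theorem~\ref{thm:synth}). The covering argument for the tributaries becomes one inequality.
\item In F1 and F2a we also recover the exact guarantee in feedback form (Proposition~\ref{prop:feedback}).
\end{enumerate}
The characteristics, the function $G$, the relay and the committed heading are due to \citet{ruizA,ruizB}, and Section~\ref{sec:char} rederives what we need of them. Section~5.3 of \citet{ruizB} is the closest precedent for our argument. It compares the two families on the axis, introduces an auxiliary envelope, and reads $G$ as a reachability bound against one constant pursuer control. Our main step extends that bound to trajectories that change side. Lemma~\ref{lem:commit} and Proposition~\ref{prop:feedback}(b) adapt arguments from Sections~5.3 and~5.2 of that paper. Defining an escape time by a strict inequality, so that tangential contacts are ignored, is also done by \citet{rubio} in another game. Sampled strategies are classical \citep{krasovskii}. No result of these works is assumed in our proofs.

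Sections~\ref{sec:setting} and~\ref{sec:char} set up the game and its characteristics. Section~\ref{sec:value} proves the two theorems, and Section~\ref{sec:compare} matches them with the original statements.

\section{Formulation}\label{sec:setting}
We take the pursuer's maximal speed and turn rate to be $1$, and fix $\nu>1$ and $0<\alpha<\pi/2$. The evader's position $\x=(x,y)$ in the pursuer's frame satisfies
\begin{equation}\label{eq:dyn}
\dot x=u_x+\omega y,\qquad \dot y=u_y-v-\omega x .
\end{equation}
The evader chooses a measurable $\uu=(u_x,u_y)$ with $\|\uu\|\le\nu$, and the pursuer a measurable $\mathbf w=(v,\omega)$ with $|\omega|\le|v|\le1$. Let
\[
K=\{|x|\cos\alpha\le y\sin\alpha\},\qquad K_+=K\cap\{x\ge0\},\qquad t_f=\inf\{t\ge0:\x(t)\notin K\}.
\]
With $\beta$ and $\gamma$ ranging over the nonanticipative strategies \citep{elliott} of the evader and the pursuer, the two values are
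\[
V_E=\inf_\beta\sup_{\mathbf w}t_f,\qquad V_P=\sup_\gamma\inf_{\uu}t_f .
\]
The game is symmetric under $(x,u_x,\omega)\mapsto(-x,-u_x,-\omega)$, so we define times and feedbacks on $K_+$ and reflect them for $x<0$. The \emph{axis} is the line $x=0$. Every trajectory obeys $\|\x(t)\|\le\|\x_0\|+(\nu+1)t$.

\paragraph{Sampled feedback} A sampled feedback with period $h$ holds on $[jh,(j+1)h)$ a constant control that depends only on $\x(jh)$. It is a nonanticipative strategy. It can also be played against any nonanticipative strategy of the opponent: $\x(jh)$ fixes the held control up to $(j+1)h$, this fixes the opponent's response up to that time, and hence $\x((j+1)h)$. So a bound on $t_f$ that a sampled feedback ensures against every opposing control is a bound on both $V_E$ and $V_P$.

\paragraph{The relay} The pursuer \emph{plays the relay} if $v=-1$ at almost all times and $\omega=-\sgn x$ at almost all times with $x\ne0$. Any $\omega\in[-1,1]$ is allowed on the axis, so Filippov sliding is included. The \emph{sampled relay} holds $(-1,-\sgn x(jh))$, with $\sgn0=1$.

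\paragraph{A rotating affine function} Put
\[
\e(\phi)=(\cos\phi,-\sin\phi),\qquad m(\phi;\x)=(x+1)\cos\phi-y\sin\phi,\qquad \psi(\phi;\x)=x\sin\phi+y\cos\phi,
\]
and let $\Delta_v=v+1\ge0$, $\Delta_\omega=\omega+1\ge0$. If $\dot\phi=-1$, then \eqref{eq:dyn} gives
\begin{equation}\label{eq:m}
\tfrac{d}{dt}m(\phi;\x)=\uu\cdot\e(\phi)+\Delta_v\sin\phi+\Delta_\omega\,\psi(\phi;\x).
\end{equation}

\section{Characteristics for the faster evader}\label{sec:char}
For a remaining time $\tau\ge0$ write $\theta=\alpha+\tau$, $S=\sin\theta$, $C=\cos\theta$ and $q=\cos\alpha-\nu\tau$. Then $q$ vanishes at $\tau_c=(\cos\alpha)/\nu$, $C$ vanishes at $\tb=\pi/2-\alpha$, and $\tau_c<\sin\tb<\tb$.

\subsection{Primaries}
Define
\[
G(\tau;\x)=m(\theta;\x)-q,\qquad b(\tau;\x)=m(\theta-\tfrac\pi2;\x)=(x+1)S+yC,\qquad g=G_\tau=\nu-b .
\]
A point with $x\ge0$ lies outside $K$ exactly when $G(0;\x)=x\cos\alpha-y\sin\alpha>0$. If $\dot\tau=-1$, then by~\eqref{eq:m}
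\begin{align}
\dot G&=\uu\cdot\e(\theta)-\nu+\Delta_vS+\Delta_\omega\,\psi(\theta;\x),\label{eq:Gdot}\\
\dot b&=\uu\cdot\e(\theta-\tfrac\pi2)-\Delta_vC+\Delta_\omega(yS-xC).\label{eq:bdot}
\end{align}
In particular, \emph{$G(T-t;\x(t))$ is nonincreasing while the pursuer plays $(-1,-1)$}.

The \emph{committed heading} with horizon $T$ is the control $\uu(t)=\nu\e(\alpha+\max\{T-t,0\})$. Against $(-1,-1)$ it keeps $G$ and $b$ constant up to time $T$, with $\tau=T-t$. If $G(T;\x_0)=0$, the state therefore follows the arc
\begin{equation}\label{eq:primary}
\Pi(\rho_f,\tau)=(bS+qC-1,\ bC-qS),\qquad \rho_f=b-\sin\alpha,
\end{equation}
to the point $\rho_f(\sin\alpha,\cos\alpha)$. If $\rho_f\ge0$ and $g>0$, the control $\nu\e(\alpha)$ forces an immediate exit from that point against every pursuer, since there
\begin{equation}\label{eq:out}
\tfrac{d}{dt}G(0;\x)=\nu+v\sin\alpha+\omega\rho_f\ge g .
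\end{equation}
The arc is a \emph{primary} if $\rho_f>0$ and $g>0$. A primary is \emph{retained} at $\tau$ if it lies in $K_+$ on $[0,\tau]$, and it then carries the time $\tau$. The arc with $g=0$, which contains the barrier, is not a primary. Its \emph{cusp} is $P_c=\Pi(\nu-\sin\alpha,\tau_c)$. Finally, at a root $\tau$ of $G(\cdot\,;\x)$ the addition formulas give
\begin{equation}\label{eq:expand}
G(\tau+d;\x)=g\sin d-q(1-\cos d)+\nu(d-\sin d).
\end{equation}

\subsection{The end of the axis dispersal line}
For $\theta<\pi$ let $y_D(\tau)=(C-q)/S$, so that
\begin{equation}\label{eq:Gaxis}
G(\tau;\x)=xC+S\,\bigl(y_D(\tau)-y\bigr).
\end{equation}
We have $y_D(0)=0$ and $y_D\ge0$, because $(C-q)'=\nu-S>0$.

\begin{lemma}[The point $E$]\label{lem:E}
The equation $y_D=\nu C/(1+S)$ has exactly one root $\tau_*$ in $(0,\tb)$. Let $y_E=y_D(\tau_*)$, $E=(0,y_E)$ and
\[
Y(\tau)=\begin{cases}y_D(\tau),&0\le\tau\le\tau_*,\\ y_E+(\nu-1)(\tau-\tau_*),&\tau\ge\tau_*.\end{cases}
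\]
Then $y_D'(\tau_*)=\nu-1$ and $Y'\ge\nu-1$. Moreover $y_D<Y$ on $(\tau_*,\tb]$ and $y_D<\nu C$ on $[0,\tau_*]$.
\end{lemma}
\begin{proof}
Let $k=\nu C/(1+S)-y_D$. From $Sy_D'=\nu-S-Cy_D$ we get $y_D'=\nu-1+Ck/S$. Now $k(0)>0$ and $k(\tb)=q(\tb)<0$. At any zero of $k$ we have $y_D'=\nu-1>0$, and hence $k'<0$. So $k$ has a single zero, is positive before it and is negative after it. All the claims follow.
\end{proof}

\subsection{The universal line and its tributaries}
For $x,y\ge0$, the function $m(\cdot\,;\x)$ decreases strictly on $[0,\pi/2]$ from $x+1$ to $-y$. Let $\sigma=\sigma(\x)\in[0,\pi/2)$ solve $m(\sigma;\x)=1$. Put $R=(x+1)\sin\sigma+y\cos\sigma=\sqrt{y^2+x(x+2)}$ and
\begin{equation}\label{eq:ell}
\ell(\x)=R-\sigma=\max_{0\le\phi\le\pi/2}\bigl[(x+1)\sin\phi+y\cos\phi-\phi\bigr],\qquad
W_T(\x)=\tau_*+\frac{\ell(\x)-y_E}{\nu-1}.
\end{equation}
The maximum is at $\sigma$ because the bracket has derivative $m(\phi;\x)-1$. We extend $\sigma$, $\ell$ and $W_T$ evenly in $x$.

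The \emph{tributary} through $\x$ is the arc along which $s=R-\nu\sigma$ is constant and $\sigma$ decreases to $0$. It is \emph{genuine} if $s\ge y_E$. In that case it joins the universal line $\{0\}\times[y_E,\infty)$ at height $s$ and carries the time
\begin{equation}\label{eq:s}
W_T=\tau_*+\sigma+\frac{s-y_E}{\nu-1}.
\end{equation}
The identity~\eqref{eq:s} itself holds for every $s$.

\begin{lemma}[Tributary field]\label{lem:trib}
The function $\ell$ is nondecreasing in $|x|$ and in $y$, and $\ell\ge y$ with equality on the axis. On $\{y>0\}$ it has a locally Lipschitz unit gradient, and $\dot\ell\le\uu\cdot\nabla\ell+1$, with equality under the relay. Hence $\dot W_T\le-1$ under the feedback $\uu_T=-\nu\nabla\ell$, and $\dot W_T\ge-1$ under the relay.
\end{lemma}
\begin{proof}
The first sentence follows from~\eqref{eq:ell}. For $x\ge0$ and $y>0$, $\sigma$ is smooth because $m_\phi(\sigma;\x)=-R<0$, and $\nabla\ell=(\sin\sigma,\cos\sigma)$. This agrees with its mirror image on the axis, where $\sigma=0$. Using $m(\sigma;\x)=1$ we find $\dot\ell=\uu\cdot\nabla\ell-v\cos\sigma-\omega(1-\cos\sigma)$.
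\end{proof}

The angle $\sigma$ also controls the signs in~\eqref{eq:m}. For $\x\in K_+$,
\begin{align}
\tau\le\tb+\sigma\iff b(\tau;\x)\ge1&\qquad(\tb\le\tau\le\tb+\tfrac\pi2),\label{eq:cap}\\
\sin\phi\ge0\ \text{ and }\ \psi(\phi;\x)\ge0&\qquad(0\le\phi\le\tfrac\pi2+\sigma).\label{eq:sign}
\end{align}
Indeed $b=m(\tau-\tb;\x)$, which gives~\eqref{eq:cap} and its version with strict inequalities. The signs in~\eqref{eq:sign} are clear for $\phi\le\pi/2$, and beyond that $\psi=m(\phi-\pi/2;\x)-\sin\phi\ge1-\sin\phi>0$.

\section{Solution and value of the game}\label{sec:value}
\subsection{The synthesis and the main results}
For $\x\in K_+$, with $\inf\emptyset=\infty$, define
\begin{equation}\label{eq:W}
W_P(\x)=\inf\bigl\{\tau\in[0,\tb+\sigma(\x)]:G(\tau;\x)>0\bigr\},\qquad
W=\min\bigl\{W_P,\ \max\{\tau_*,W_T\}\bigr\}.
\end{equation}
The bound $\tau\le\tb+\sigma$ is the only rule for selecting roots that we need. If $y\le y_E$, then \eqref{eq:Gaxis} and Lemma~\ref{lem:E} give, for all sufficiently small $\varepsilon>0$,
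\begin{equation}\label{eq:low}
G(\tau_*+\varepsilon;\x)\ge G(\tau_*+\varepsilon;E)>0,\qquad\text{so that}\qquad W(\x)=W_P(\x)\le\tau_* .
\end{equation}
Consequently, wherever $W<W_P$ we have $y>y_E$ and $W=W_T>\tau_*$.

\begin{theorem}[Value of the game]\label{thm:value}
Let $\nu>1$, $0<\alpha<\pi/2$ and $\x_0\in K$.
\begin{enumerate}[label=(\roman*)]
\item Against every evader control, the relay ensures $t_f\ge W(\x_0)$ and the sampled relay ensures $t_f\ge W(\x_0)-ch$, where $c$ depends only on $\x_0$, $\nu$ and $\alpha$.
\item For each $\varepsilon>0$ the evader has a feedback which, sampled with any sufficiently small period, ensures $t_f\le W(\x_0)+\varepsilon$ against every pursuer control.
\end{enumerate}
Hence $V_E=V_P=W$ on all of $K$.
\end{theorem}

We call the cusp \emph{active} if $P_c\in K_+$ and $W(P_c)=\tau_c$.

\begin{theorem}[Characteristics and optimal escape]\label{thm:synth}
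Let $\nu>1$, $0<\alpha<\pi/2$, and let $\x_0\in K_+$ be any state other than an active cusp.
\begin{enumerate}[label=(\roman*)]
\item $W(\mathbf 0)=0$. If $\x_0\ne\mathbf0$, then $W(\x_0)$ is the least time carried at $\x_0$ by a retained primary or a genuine tributary.
\item The evader ensures $t_f\le W(\x_0)$ against every pursuer control. If $W(\x_0)=W_P(\x_0)$, it uses a committed heading. Otherwise it plays $\uu_T$ until $y=y_E$ and then a committed heading.
\end{enumerate}
From an active cusp, a committed heading ensures $t_f\le\tau_c+\varepsilon$ for any prescribed $\varepsilon>0$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:value}}
\paragraph{The pursuer} Before the first visit to the axis and after the last one, the relay is a constant control, so $G$ is monotone. In between we use only that $y$ falls at rate at most $\nu-1$. We begin with the first part of the trajectory. Write $\sigma_0=\sigma(\x_0)$.

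\begin{lemma}[The first turn]\label{lem:first}
Let $\x_0\in K_+$. Suppose that the pursuer plays $(-1,-1)$ and $x\ge0$ on $[0,t]$, and that $x(t)=0$ or $t\ge\sigma_0$. If $y(t)<Y(\tau)$ for some $\tau\ge0$, then $W(\x_0)<t+\tau$.
\end{lemma}
\begin{proof}
We have $\dot y=u_y+1+x\ge1-\nu$ and $Y'\ge\nu-1$. So if $t>\sigma_0$, the hypothesis also holds for the pair $(\sigma_0,\tau+t-\sigma_0)$. We may therefore assume $t\le\sigma_0$.

If $\tau\le\tau_*$, then $G(t+\tau;\x_0)\ge G(\tau;\x(t))>0$ by~\eqref{eq:Gdot} and~\eqref{eq:Gaxis}. As $G(0;\x_0)\le0$ and $t+\tau<\tb+\sigma_0$, this gives $W_P(\x_0)<t+\tau$.

If $\tau>\tau_*$, let $\phi=\sigma_0-t$. Integrating~\eqref{eq:m}, with the angle running from $\sigma_0+\pi/2$ to $\phi+\pi/2$, gives
\[
\ell(\x_0)-(\nu-1)t\le(x(t)+1)\sin\phi+y(t)\cos\phi-\phi .
\]
Since $x(t)=0$ or $\phi=0$, the right side is at most $\max\{y(t),0\}<Y(\tau)$. This says $W_T(\x_0)<t+\tau$, and also $\tau_*<t+\tau$.
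\end{proof}

\begin{proposition}[Relay with a dead zone]\label{prop:relay}
Let $\x_0\in K$ and $\delta\ge0$. Suppose that, on $[0,T]$, $v=-1$, and that $\omega=-\sgn x$ both before the first visit to the axis and whenever $|x|>\delta$. If $\x(T)\notin K$, then
\[
W(\x_0)\le T':=T+\frac{\delta}{\nu-1}\Bigl(T+\frac1{\sin\alpha}\Bigr).
\]
\end{proposition}
\begin{proof}
By symmetry let $\x_0\in K_+$.

\emph{The axis is not visited.} Then $G(0;\x(T))>0$, so $G(T-t;\x(t))>0$ on $[0,T]$. If $T\le\tb+\sigma_0$, this gives $W_P(\x_0)\le T$. Otherwise take $t=T-\tb>\sigma_0$. By~\eqref{eq:Gaxis}, $y(t)<y_D(\tb)<Y(\tb)$, and Lemma~\ref{lem:first} gives $W(\x_0)<T$.

\emph{The axis is first visited at $t_0\le T$.} Let $t_1\in[t_0,T]$ be the last time with $|x|\le\delta$, and put $\tau=\min\{T-t_1,\tb\}$. On $[t_1,T]$ the point $(|x|,y)$ solves~\eqref{eq:dyn} with the pursuer control $(-1,-1)$. Hence $G(\tau;(|x|,y))>0$ at time $T-\tau$. At that time $|x|\le\delta$ or $C=0$, and $S\ge\sin\alpha$. So~\eqref{eq:Gaxis} and Lemma~\ref{lem:E} give
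\[
y(T-\tau)<Y(\tau)+\delta/\sin\alpha .
\]
At all times $\dot y=u_y+1-\omega x\ge1-\nu-\delta$. Since $Y'\ge\nu-1$,
\[
y(t_0)<Y(\tau)+(\nu-1)(T-\tau-t_0)+\delta T+\delta/\sin\alpha\le Y(T'-t_0).
\]
Lemma~\ref{lem:first} at $t=t_0$ now gives $W(\x_0)<T'$.
\end{proof}

For the relay take $\delta=0$: the state is in $K$ at every time $T<W(\x_0)$. For the sampled relay, $|\dot x|\le M:=\nu+\|\x_0\|+(\nu+1)W(\x_0)$ on $[0,W(\x_0)]$. The held sign is therefore correct whenever $|x|>Mh$, and it is correct before the first visit to the axis. Taking $\delta=Mh$ proves (i) with $c=M\,(W(\x_0)+1/\sin\alpha)/(\nu-1)$.

\paragraph{The evader} We add to~\eqref{eq:W} a margin that pays for holding the control. Let $\varepsilon\in(0,1)$ be small enough for~\eqref{eq:low}, with $\tau_*+\varepsilon<\tb$. For $\eta>0$ and $\x\in K_+$, let $P_\eta(\x)$ be the least $\tau\in[0,\tb+\sigma(\x)]$ such that
\begin{equation}\label{eq:margin}
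G(\tau;\x)\ge\eta(1+\tau),\qquad\text{and}\qquad b(\tau;\x)\ge1+\eta\tau\ \text{ if }\tau>\tb,
\end{equation}
with $P_\eta=\infty$ if there is none. Put $W_\eta=\min\{P_\eta,\ \max\{\tau_*,W_T\}+2\varepsilon\}$. Any $\tau<\tb+\sigma$ with $G>0$ satisfies~\eqref{eq:margin} for small $\eta$, by~\eqref{eq:cap}. Using this and~\eqref{eq:low}, fix $\eta$ so that
\begin{equation}\label{eq:eta}
W_\eta(\x_0)\le W(\x_0)+2\varepsilon,\qquad P_\eta\le\tau_*+\varepsilon\ \text{ on }K\cap\{y\le y_E\}.
\end{equation}
The feedback is $\nu\e(\alpha+P_\eta)$ where $W_\eta=P_\eta$, and $\uu_T$ elsewhere.

Up to the time $T_0=W_\eta(\x_0)/(1-\varepsilon)+1$, the state and its velocity are bounded independently of the controls, so the terms $O(h)$ below are uniform. We claim that, for small $h\le\varepsilon$, \emph{$W_\eta$ falls by at least $(1-\varepsilon)h$ over each sampling period in $[0,T_0]$ that is spent in $K$}. By symmetry let the period start in $K_+$.

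Suppose first that $W_\eta=P_\eta=\tau_0$ at the start, and let $\tau$ decrease from $\tau_0$ at unit rate. By~\eqref{eq:sign}, the right side of~\eqref{eq:Gdot} is initially nonnegative for every pursuer control. So is that of~\eqref{eq:bdot} if $\tau_0>\tb$. During the period they are therefore at least $-O(h)\ge-\eta$, and~\eqref{eq:margin} persists. If $\tau_0\le h$, the state reaches $G(0;\x)\ge\eta$ and has left $K$. Otherwise consider the end of the period, where $\tau=\tau_0-h$. If $\tau\le\tb$, replacing $x$ by $|x|$ does not decrease $G$. If $\tau>\tb$, then $b\ge1$ and $y\ge0$ force $x>0$, and $\tau\le\tb+\sigma$ by~\eqref{eq:cap}. In both cases $P_\eta\le\tau_0-h$.

Suppose next that $W_\eta<P_\eta$ at the start. By~\eqref{eq:eta}, $y>y_E$, so $W_\eta=W_T+2\varepsilon>\tau_*+2\varepsilon$. During the period $y\ge y_E/2$, and Lemma~\ref{lem:trib} gives $\dot W_T\le-1+O(h)\le-1+\varepsilon$. This proves the claim if $W_T\ge\tau_*$ at the end. Otherwise $y\le\ell<y_E$ at the end, so $W_\eta\le\tau_*+\varepsilon$, a fall of more than $\varepsilon\ge h$.

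Since $W_\eta\ge0$, the claim gives $t_f\le(W(\x_0)+2\varepsilon)/(1-\varepsilon)+h$. As $\varepsilon$ can be arbitrarily small, (ii) follows. By Section~\ref{sec:setting}, the two sampled guarantees give $V_E=V_P=W$. \qed

\subsection{Proof of Theorem~\ref{thm:synth}}
\begin{lemma}[The selected root]\label{lem:root}
Let $\x_0\in K_+$ and $T=W_P(\x_0)<\infty$.
\begin{enumerate}[label=(\alph*)]
\item $G(T;\x_0)=0$, and $g>0$ at this root unless $\x_0=P_c$ and $T=\tau_c$.
\item If also $T=W(\x_0)$, the arc $\x^0(t)=\Pi(\rho_f,T-t)$ from $\x_0$ stays in $K$ on $[0,T]$ and has $x^0>0$ on $(0,T]$. If in addition $x_0=0$, then $y_0<\nu C$ and $g>0$ at $\tau=T$. In particular, an active cusp is not on the axis.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $G\le0$ on $[0,T]$, and $G>0$ at times arbitrarily close to $T$ on the right. So $G(T)=0$ and $g\ge0$. If $g=0$, then~\eqref{eq:expand} with $d>0$ gives $q\le0$, whence $T>0$. With $d<0$ it gives $q\ge0$. Thus $T=\tau_c$ and $\x_0=P_c$.

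(b) Suppose that $x^0\ge0$ on $[0,t]$ and $x^0(t)=0$. Then $y^0(t)=y_D(\tau)\ge0$, where $\tau=T-t$. If $\tau>\tb$, then $b=S+y_DC<1$, whereas $b$ is constant and is at least $1$ at the start, by~\eqref{eq:cap}. If $\tau_*<\tau\le\tb$, then $y_D(\tau)<Y(\tau)$, and Lemma~\ref{lem:first} gives $W(\x_0)<T$. Hence $\tau\le\tau_*$, where $\dot x^0=\nu C-y_D>0$ and $g=Sy_D'>0$ by Lemma~\ref{lem:E}. So the arc can meet the axis only at $t=0$, and then leaves it to the right. It is thus a relay trajectory, and it stays in $K$ by Proposition~\ref{prop:relay}.
\end{proof}

\begin{lemma}[Covering]\label{lem:cover}
If $W<W_P$ at $\x\in K_+$, then $s>y_E$.
\end{lemma}
\begin{proof}
Let $d=W_T-\tau_*>0$ and suppose that $s\le y_E$, that is, $d\le\sigma$. Then $m(d;\x)\ge1$, and $m(d+\pi/2;\x)\ge-\ell-d=-y_E-\nu d$ by~\eqref{eq:ell}. With $S$, $C$, $q$ taken at $\tau_*$, where $C-Sy_E=q$,
\[
G(\tau_*+d;\x)=C\,m(d;\x)+S\,m(d+\tfrac\pi2;\x)-q+\nu d\ge\nu d\,(1-S)>0 .
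\]
As $\tau_*+d<\tb+\sigma$, we get $W_P\le W_T=W$, a contradiction.
\end{proof}

\begin{lemma}[Committed heading]\label{lem:commit}
Let $\x_0\in K_+$ and $T=W(\x_0)=W_P(\x_0)$. If $g>0$, the committed heading with horizon $T$ ensures $t_f\le T$. At an active cusp, the horizon $T+\varepsilon$ ensures $t_f\le T+\varepsilon$ for all small $\varepsilon>0$.
\end{lemma}
\begin{proof}
Let $g>0$, and suppose that the state is in $K$ on $[0,T]$. We have $x>0$ for small $t>0$, because if $x_0=0$ then $\dot x\ge\nu C-|y|>0$ at the start. Let $t_1\in(0,T]$ be such that $x\ge0$ on $[0,t_1]$. There, while $\tau=T-t>\tb$, \eqref{eq:bdot} gives $\dot b\ge0$. So $\tau\le\tb+\sigma(\x(t))$ on $[0,t_1]$ by~\eqref{eq:cap}, and~\eqref{eq:sign} applies to every angle in $[0,\theta]$. Take the angle $\phi=t_1-t$. By~\eqref{eq:m}, $m(\phi;\x)-m(\phi;\x^0)$ is nondecreasing from $0$, which gives $x(t_1)\ge x^0(t_1)>0$. Hence $x>0$ on $(0,T]$.

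Now $\dot G=\Delta_vS+\Delta_\omega\psi(\theta;\x)$ with $S,\psi>0$, while $G(0;\x(T))\le0=G(T;\x_0)$. So $\Delta_v=\Delta_\omega=0$ almost everywhere, $\x(T)=\x^0(T)$, and~\eqref{eq:out} gives $t_f=T$.

At an active cusp, $x^0>0$ on the closed interval $[0,T]$. By continuity, the play with horizon $T+\varepsilon<\tb$ against $(-1,-1)$ also keeps $x>0$. If the state stayed in $K$ on $[0,T+\varepsilon]$, the same comparison would give $G(0;\x(T+\varepsilon))\ge G(T+\varepsilon;P_c)=\nu(\varepsilon-\sin\varepsilon)>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:synth}]
(i) At the apex $G(0)=0$ and $g=\nu-\sin\alpha>0$, so $W=0$. A retained primary is a relay trajectory that exits at the time it carries, by~\eqref{eq:out}. That time is at least $W$ by Theorem~\ref{thm:value}(i). A genuine tributary has $W_T\ge\tau_*$ by~\eqref{eq:s}, so $W_T\ge W$. Finally, $W$ is attained by a retained primary if $W=W_P$ (Lemma~\ref{lem:root}), and by a genuine tributary otherwise (Lemma~\ref{lem:cover}).

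(ii) Lemma~\ref{lem:commit} covers the case $W=W_P$ and the last statement. Otherwise, under $\uu_T$ we have $\tau_*\le W_T(\x(t))\le W(\x_0)-t$ while $y\ge y_E$. So by the time $W(\x_0)-\tau_*$ the state has left $K$ or reached $y=y_E$. There $W=W_P\le\tau_*$ by~\eqref{eq:low}, and Lemma~\ref{lem:commit} applies, after reflection if necessary. If the point reached is an active cusp, it is off the axis, so $G(\tau_*;P_c)>0$ by~\eqref{eq:Gaxis}. Then $W<\tau_*$ there, which leaves room for the loss $\varepsilon$.
\end{proof}

\section{Comparison with the verification by regimes}\label{sec:compare}
In \citet{ruizB}, regime F1 is the case where $P_c$ has abscissa $x(P_c)\le0$, and F2a is the case $x(P_c)>0$, $W_T(P_c)<\tau_c$. The remaining parameters form F2b and its boundary. For those, \eqref{eq:expand} gives $P_c\in K_+$ and $W_P(P_c)=\tau_c$, so the cusp is active. The escape time is defined there as the envelope of Theorem~\ref{thm:synth}(i), with the value $\tau_c$ at the cusps, and so it is our $W$. In F1 and F2a that paper uses a state feedback in place of the committed heading, and defines the escape time by a partition of $K$. We recover both, and then the original switching rules.

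\begin{proposition}[Primary feedback]\label{prop:feedback}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item In F1 and F2a, $W=W_P$ implies $W_P<\tau_c$. In particular the cusp is not active.
\item In any regime, if $\x_0\in K_+$ and $W_P(\x_0)<\tau_c$, the feedback $\nu\e(\alpha+W_P(\x))$, frozen once $W_P=0$, ensures $t_f\le W_P(\x_0)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Suppose that $T=W=W_P\ge\tau_c$ at $\x_0\in K_+$. If $T\le\tau_*$, replace $\x_0$ by $E$, where $W=W_P=W_T=\tau_*$. In either case we then have $W_T(\x_0)\ge T\ge\tau_c$. By Lemmas~\ref{lem:trib} and~\ref{lem:root}, the point $\x'=\Pi(\rho_f,\tau_c)$ of the arc from $\x_0$ lies in $K_+$ and has $W_T(\x')\ge\tau_c$. Now $P_c=\x'+g\,(S,C)$ with $S,C>0$ taken at $\tau_c$, and either $g>0$ or the cusp is active. So $x(P_c)>0$ and, by monotonicity of $\ell$, $W_T(P_c)\ge\tau_c$. This excludes F1 and F2a.

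(b) Let $Z$ be the set of $(\tau,\x)\in[0,\tau_c)\times K_+$ with $G=0$ and $g>0$. It contains $(W_P(\x_0),\x_0)$. On $Z$, \eqref{eq:expand} gives $G<0$ on $[0,\tau)$, so $\tau=W_P(\x)$. By the implicit function theorem this root extends smoothly near $\x$, and the closed loop is locally well posed. Differentiate $G=0$ and $g=\nu-b$ along it, adding to~\eqref{eq:Gdot} and~\eqref{eq:bdot} the terms $g(\dot\tau+1)$ and $b_\tau(\dot\tau+1)$. Since $b_\tau=q$, $xC-yS=q-C$ and $\psi=\nu-g-S$ on $Z$,
\[
g(\dot\tau+1)=-\Delta_vS-\Delta_\omega\psi\le0,\qquad
g\dot g=\Delta_v(gC+qS)+\Delta_\omega\bigl(q(\nu-S)-gC\bigr).
\]
Thus $\dot\tau\le-1$, and $q$ stays above its initial value $q_0>0$. Also $\dot g\ge0$ whenever $g\le(\nu-1)q_0$. On the axis $\dot x\ge\nu C-y=gC+qS>0$, and $G(0;\x)<0$ while $\tau>0$. So $(\tau,\x)$ stays in a compact subset of $Z$ until $\tau=0$, when~\eqref{eq:out} applies.
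\end{proof}

\paragraph{The partition} Let $\Gamma$ be the primary through $E$, with label $\rho_E$ and $0\le\tau\le\tau_*$, together with its mirror image. In every regime, Lemmas~\ref{lem:trib} and~\ref{lem:root} applied from $E$ give
\begin{equation}\label{eq:Gamma}
W=W_P\le\tau\le W_T\quad\text{on }\Gamma .
\end{equation}
In F1 and F2a, by the proposition and its proof, $\{W=W_P\}\cap K_+$ consists of the apex and the retained points with $\tau<\tau_c$ and $\tau\le\max\{\tau_*,W_T\}$. Both coordinates of $\Pi$ increase with $\rho_f$ at these times. If $\rho_f\le\rho_E$, the primary therefore meets the axis by $\tau_*<\tau_c$, and the condition holds up to that contact. If $\rho_f>\rho_E$, then~\eqref{eq:Gamma} gives $W_T\ge\tau$ for $\tau\le\tau_*$, so the last inequality reduces to $\tau\le W_T$. Since $W_T-\tau$ is nonincreasing in $\tau$, such a primary is cut where $W_T=\tau$. Elsewhere $W=W_T$. This is the partition in Sections~4 and~5.2 of \citet{ruizB}.

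\paragraph{Switching rules} The original strategies leave $\uu_T$ on $\Gamma$ or on a larger closed set, rather than on $y=y_E$. These rules work as well. If $W<W_P$ at $\x_0$, then $W_P>\tau_*$ on the vertical half-line above $\x_0$, by~\eqref{eq:Gaxis}, so this half-line misses $\Gamma$. A point with $W_T<0$ is joined to the apex by a segment on which $W_T<0$, and this also misses $\Gamma$. Since $\Gamma$ separates the apex from infinity in $K$, the play under $\uu_T$ meets $\Gamma$ or leaves $K$ by the time $W_T(\x_0)$. By~\eqref{eq:Gamma}, switching on $\Gamma$ loses nothing. By Proposition~\ref{prop:feedback}(b), switching on a closed superset of $\Gamma$ on which $W_P<\tau_c$ and $W_P\le W_T+\varepsilon$ loses at most $\varepsilon$.

\section{Conclusion}
For $\nu>1$ and $0<\alpha<\pi/2$, the value of the conic escape game follows from the identity~\eqref{eq:m}, the tributary field and the one-variable comparison of Lemma~\ref{lem:E}. The barrier needs no separate treatment, because the strict inequality in~\eqref{eq:W} ignores tangential contacts. The finer description of $W$ in \citet{ruizB}, including its dispersal lines, the curves between the regimes and the expansions at the cusp, is neither used nor reproved here.

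\end{document}
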